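\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the SignGD Limit for\\ Adaptive Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Wu and E showed that RMSprop and Adam converge to a regularized sign gradient descent (signGD) flow when the learning rate vanishes and the momentum factors stay fixed. A three-paragraph proof of this theorem is given. It treats both algorithms at once, for all momentum factors and all initial states, and its only estimate is that the update direction is bounded. The limit is taken before the iterates are compared with the flow, so that each moving average becomes a geometric average of a constant. Two refinements are also proved: the error is of first order in the learning rate, and the regularization can be sent to zero together with the learning rate under a standard condition on the hyper-parameters.
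\end{abstract}

\section{Introduction}

RMSprop \citep{tieleman} and Adam \citep{kingma} are standard tools for training neural networks. Each of their steps depends nonlinearly on all earlier gradients, so it is useful to know when this memory can be ignored. The main theorem of \citet[Proposition 1]{mwe} says that it can be ignored for small learning rates. If $\eta\to0$ and the other hyper-parameters are fixed, both algorithms converge, uniformly on bounded time intervals, to the solution of
\begin{equation}\label{eqn: ode}
  \dot{\bx}=-F(\bx),\qquad F(\bx):=\frac{\nabla f(\bx)}{|\nabla f(\bx)|+\epsilon}.
\end{equation}
Formally setting $\epsilon=0$ gives the signGD flow.

The original proof is an error analysis, written out for RMSprop. It truncates the memory to a window of $K$ steps and handles the first $K$ steps separately. It then splits the one-step error into three parts, estimates each, applies a discrete Gronwall inequality, and chooses $K$ and $\eta$ in turn.

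Later work obtains finer or more general approximations, with longer arguments and additional hypotheses. \citet{cks} find the next term in $\eta$. They assume four bounded derivatives, and either put $\epsilon$ under the square root or keep the gradient coordinates away from zero. \citet{cs} treat general algorithms with decaying memory whose update maps are twice differentiable. \citet{dj} and \citet{djk} identify the limiting ODE of stochastic Adam with decreasing learning rates when $\beta^2<\alpha$, in the notation below. Small-step limits for momentum methods without a second-moment recursion are given by \citet{ks} and \citet[Lemma A.6]{singh}.

We show that the theorem needs no error analysis. The method is compactness, as in the textbook proof of Peano's existence theorem \citep[Chapter 1]{cl} and in the ODE method of stochastic approximation \citep{kc}. \citet{bb} applied the ODE method to Adam in a different scaling, where the momentum factors tend to $1$. The observation here is that, for fixed momentum factors, compactness also disposes of the memory, the square root and the bias correction. We are not aware of an earlier proof of the theorem along these lines.

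\paragraph{Contributions}
\begin{enumerate}
\item We give a short proof of the full theorem of Ma, Wu and E, for RMSprop and Adam simultaneously (Section~\ref{sec: main}). This is the main purpose of the paper.
\item We add two refinements, neither of which is used in that proof (Section~\ref{sec: more}). One is the optimal error bound $O(\eta)$. The other is the joint limit $\eta,\epsilon\to0$.
\end{enumerate}

Our notation follows \citet{mwe}: $\beta$ and $\alpha$ are the momentum factors usually called $\beta_1$ and $\beta_2$. Squares, square roots, quotients and absolute values of vectors act on each coordinate, and $\|\cdot\|$ is the Euclidean norm on $\RR^d$. All gradients are full-batch.

\section{Preliminaries}

\subsection{Adaptive gradient algorithms}

Fix $\bx_0,\bfm_0,\bv_0\in\RR^d$ with $\bv_0\geq0$, and let $\epsilon>0$ and $\alpha\in(0,1)$. Write $\bg_k=\nabla f(\bx_k)$. Both algorithms have the form
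\begin{equation}\label{eqn: alg}
\begin{aligned}
  \bfm_{k+1}&=\beta\bfm_k+(1-\beta)\bg_k, &\qquad
  \bv_{k+1}&=\alpha\bv_k+(1-\alpha)\bg_k^2,\\
  \bx_{k+1}&=\bx_k-\eta\bu_k, &
  \bu_k&=\frac{B_k\bfm_{k+1}}{\sqrt{A_k\bv_{k+1}}+\epsilon},
\end{aligned}
\end{equation}
with the following choices.
\begin{itemize}
\item {\bf RMSprop:} $\beta=0$ and $A_k=B_k=1$.
\item {\bf Adam:} $\beta\in(0,1)$, $A_k=(1-\alpha^{k+1})^{-1}$ and $B_k=(1-\beta^{k+1})^{-1}$.
\end{itemize}
The iterates depend on $\eta$, although the notation does not show it. The factors $A_k,B_k\geq1$ do not depend on $\eta$. They tend to $1$ as $k\to\infty$, and $B_k\leq(1-\beta)^{-1}$. Unrolling the recursions gives, with $0^0=1$,
\begin{equation}\label{eqn: sums}
  \bfm_{k+1}=\beta^{k+1}\bfm_0+(1-\beta)\sum_{j=0}^k\beta^j\bg_{k-j},\qquad
  \bv_{k+1}=\alpha^{k+1}\bv_0+(1-\alpha)\sum_{j=0}^k\alpha^j\bg_{k-j}^2.
\end{equation}

\subsection{Continuous-time limits}

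The piecewise constant and piecewise linear paths through the iterates are
\begin{equation}\label{eqn: paths}
  \bX^\eta(t)=\bx_{\lfloor t/\eta\rfloor},\qquad
  \bY^\eta(t)=\bx_0-\int_0^t\bu_{\lfloor s/\eta\rfloor}\,ds.
\end{equation}
Both equal $\bx_k$ at time $k\eta$.

The function $z\mapsto z/(|z|+\epsilon)$ has derivative $\epsilon/(|z|+\epsilon)^2\leq1/\epsilon$, so $F$ is Lipschitz whenever $\nabla f$ is. In that case, by the Picard--Lindel\"of theorem, the equation
\begin{equation}\label{eqn: integral}
  \bx(t)=\bx_0-\int_0^tF(\bx(s))\,ds
\end{equation}
has exactly one continuous solution on each interval $[0,T]$. This is the solution of \eqref{eqn: ode} starting from $\bx_0$.

The main proof uses two more textbook facts. By the Arzel\`a--Ascoli theorem, a sequence of maps $[0,T]\to\RR^d$ with a common initial value and a common Lipschitz constant has a uniformly convergent subsequence. By dominated convergence, a pointwise limit can be taken inside a series or an integral if the terms have a common summable or integrable bound.

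\section{RMSprop and Adam: Convergence to the limiting flow}\label{sec: main}

\begin{proposition}[\citealp{mwe}]\label{thm: main}
Suppose that $\nabla f$ is Lipschitz and that $\|\nabla f\|\leq M$ on $\RR^d$. Run RMSprop or Adam with any fixed momentum factors in $(0,1)$, any fixed $\epsilon>0$, and any initial state $\bx_0$, $\bfm_0$, $\bv_0\geq0$. Let $\bx(\cdot)$ solve \eqref{eqn: ode} with $\bx(0)=\bx_0$. Then for every $T>0$,
\[
  \lim_{\eta\to0}\ \sup_{t\in[0,T]}\|\bX^\eta(t)-\bx(t)\|=0.
\]
\end{proposition}

\begin{proof}
Each $\bfm_k$ is a convex combination of $\bfm_0$ and gradients, so
\[
  \|\bu_k\|\leq C:=\frac{\max(M,\|\bfm_0\|)}{(1-\beta)\epsilon}.
\]
Hence $\bY^\eta$ is $C$-Lipschitz and stays within $C\eta$ of $\bX^\eta$. By Arzel\`a--Ascoli, every sequence $\eta\to0$ has a subsequence along which $\bY^\eta$ converges uniformly on $[0,T]$ to a continuous path $\by$. It suffices to show that every such $\by$ equals $\bx$. The limits below are taken along the subsequence.

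Fix $s\in(0,T]$ and let $k=\lfloor s/\eta\rfloor$, so that $k\to\infty$. For each fixed $j$ we have $(k-j)\eta\to s$. Therefore $\bx_{k-j}=\bY^\eta((k-j)\eta)\to\by(s)$, and $\bg_{k-j}\to\nabla f(\by(s))$. The $j$-th terms of the two sums in \eqref{eqn: sums}, taken to be $0$ for $j>k$, are bounded by $M\beta^j$ and $M^2\alpha^j$. Dominated convergence gives
\begin{equation}\label{eqn: moments}
  \bfm_{k+1}\to\nabla f(\by(s)),\qquad \bv_{k+1}\to\big(\nabla f(\by(s))\big)^2.
\end{equation}
Since $A_k,B_k\to1$, it follows that $\bu_{\lfloor s/\eta\rfloor}\to F(\by(s))$.

The integrand in \eqref{eqn: paths} is bounded by $C$, so dominated convergence now gives $\by(t)=\bx_0-\int_0^tF(\by(s))\,ds$ on $[0,T]$. This is \eqref{eqn: integral}, whose only solution is $\bx$.
\end{proof}

\paragraph{Why no error estimates are needed}
A direct comparison of $\bx_k$ with $\bx(k\eta)$ has to control how far the moving averages lag behind the gradient. It must then carry this error through the square root, which is not Lipschitz at $0$, and add up the result over $T/\eta$ steps, including the early steps that still remember $\bfm_0$ and $\bv_0$. In the proof above, the gradients at all fixed lags have the same limit, so there is no lag left to estimate. The square root only has to be continuous. The effects of the initial state and of the bias correction are confined to the single time $s=0$, which does not affect the integral. The Lipschitz condition on $\nabla f$ is used only for continuity and for the uniqueness of $\bx(\cdot)$, which the statement already presupposes.

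\begin{remark}
It is enough that $\nabla f$ be locally Lipschitz, with no global bound. The coordinates of $F$ lie in $[-1,1]$, so $\bx(t)$ exists for all $t$ and $\|\bx(t)-\bx_0\|_\infty\leq t$. Let $P$ be the projection onto the cube $Q=\{\bx:\|\bx-\bx_0\|_\infty\leq T+1\}$. The proof never uses the fact that $\nabla f$ is a gradient, so it applies to the bounded Lipschitz field $(\nabla f)\circ P$, which has the same solution $\bx(\cdot)$ on $[0,T]$. For small $\eta$ the modified iterates therefore stay in $Q$ up to time $T$, and by induction they coincide with the original ones.
\end{remark}

\section{Refinements: The error rate and the limit of small $\epsilon$}\label{sec: more}

\paragraph{The error rate}
Proposition~\ref{thm: main} states no rate, and compactness gives none. The estimates in the original proof have the form $O(\eta K+\sqrt{\eta K}+\alpha^{K/2})$, which is $O(\sqrt{\eta\log(1/\eta)})$ for the best $K$. If a rate is wanted, one can do better by viewing each coordinate of $\sqrt{\bv_{k+1}}$ as a weighted Euclidean norm of the gradient history. The idea of avoiding the singularity of the square root by working with the whole history appears in \citet[Lemma 3.1]{dj}, for $\beta^2<\alpha$. No relation between the momentum factors is needed here.

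\begin{proposition}\label{prop: rate}
In the setting of Proposition~\ref{thm: main}, assume only that $\nabla f$ is $L$-Lipschitz. For every $T>0$ there is a constant $C$, independent of $\eta$, such that
\[
  \sup_{t\in[0,T]}\|\bX^\eta(t)-\bx(t)\|\leq C\eta.
\]
\end{proposition}

See Appendix~\ref{app: rate} for the proof. The order is optimal whenever $\nabla f(\bx_0)\neq0$, since the error at $t=\eta/2$ is $\frac{\eta}{2}\|F(\bx_0)\|+o(\eta)$.

\paragraph{The limit of small $\epsilon$}
\citet{mwe} explain the fast initial convergence of the algorithms by showing that the signGD flow reaches the minimum in finite time under the Polyak--\L{}ojasiewicz (PL) condition. That flow has $\epsilon=0$, whereas Proposition~\ref{thm: main} fixes $\epsilon>0$. The Gronwall constants grow exponentially in $1/\epsilon$, so those estimates allow $\epsilon$ to vanish only very slowly. The compactness proof has no such restriction.

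\begin{proposition}\label{prop: sign}
Let $f\in C^1(\RR^d)$ and $T>0$. Consider RMSprop, or Adam with $\bfm_0=0$ and $\beta^2<\alpha$. Every sequence of positive pairs $(\eta,\epsilon)\to(0,0)$ has a subsequence along which $\bX^\eta$ converges uniformly on $[0,T]$ to a Lipschitz path $\by$ such that, for each coordinate $i$,
\begin{equation}\label{eqn: sign}
  \dot y_i(t)=-\sign\big(\partial_if(\by(t))\big)\quad\text{at every $t\in(0,T)$ with }\partial_if(\by(t))\neq0.
\end{equation}
Suppose also that $f^*=\inf f$ is finite and that $\|\nabla f\|^2\geq\mu(f-f^*)$ for some $\mu>0$. Then for every $t\in[0,T]$,
\[
  \limsup_{\eta,\epsilon\to0}\sqrt{f(\bX^\eta(t))-f^*}\leq\max\Big(\sqrt{f(\bx_0)-f^*}-\frac{\sqrt\mu}{2}\,t,\ 0\Big).
\]
\end{proposition}

See Appendix~\ref{app: sign} for the proof. The conditions on Adam hold for the default choice $\bfm_0=0$, $\beta=0.9$, $\alpha=0.999$.

\section{Discussion}

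The convergence of RMSprop and Adam to \eqref{eqn: ode} rests on three properties of the algorithms. The update direction is bounded, the memory weights are summable and independent of $\eta$, and the update is a continuous function of the moving averages. Together with uniqueness for the limiting equation, these are all that the proof of Proposition~\ref{thm: main} needs.

The results concern bounded time intervals and small learning rates. They do not describe the oscillations and spikes that \citet{mwe} observe late in training at a fixed learning rate. They also rely on full gradients. With mini-batch noise the moving averages keep fluctuating as $\eta\to0$, so \eqref{eqn: moments} fails and a different vector field governs the limit \citep{dj,djk}.

\appendix

\section{Proof of Proposition~\ref{prop: rate}}\label{app: rate}

Here $C$ denotes constants that do not depend on $\eta$, $k$ or $t\in[0,T]$. Note that $\|\dot{\bx}\|\leq\sqrt d$ and that $\nabla f(\bx(t))$ is bounded on $[0,T]$. Fix $t\in[0,T]$ and put
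\[
  k=\lfloor t/\eta\rfloor,\qquad \rho=\max(\beta,\sqrt\alpha),\qquad
  E(t)=\sup_{s\in[0,t]}\|\bY^\eta(s)-\bx(s)\|,\qquad \delta=E(t)+\eta+\rho^k.
\]
Fix also a coordinate, and write $g,g_j,m_j,v_j$ for that coordinate of $\nabla f(\bx(t)),\bg_j,\bfm_j,\bv_j$. For $0\leq j\leq k$,
\begin{equation}\label{eqn: lag}
  |g_{k-j}-g|\leq L\|\bx_{k-j}-\bx(t)\|\leq L\big(E(t)+\sqrt d\,(j+1)\eta\big)\leq C(j+1)\delta.
\end{equation}

In each formula of \eqref{eqn: sums} the weights add up to $1$. In particular, $\sqrt{v_{k+1}}$ and $|g|$ are the lengths of $(\sqrt{v_0},|g_k|,\dots,|g_0|)$ and $(|g|,\dots,|g|)$ in the same weighted Euclidean norm. The triangle inequality gives
\begin{align*}
  |m_{k+1}-g|&\leq\beta^{k+1}|m_0-g|+(1-\beta)\sum_{j=0}^k\beta^j|g_{k-j}-g|,\\
  \big|\sqrt{v_{k+1}}-|g|\big|&\leq\Big(\alpha^{k+1}\big(\sqrt{v_0}-|g|\big)^2+(1-\alpha)\sum_{j=0}^k\alpha^j|g_{k-j}-g|^2\Big)^{1/2}.
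\end{align*}
By \eqref{eqn: lag}, both right-hand sides are at most $C\delta$, since $\sum_j(j+1)\beta^j$ and $\sum_j(j+1)^2\alpha^j$ converge.

Let $p=B_km_{k+1}$ and $r=\sqrt{A_kv_{k+1}}$. Both $B_k-1$ and $\sqrt{A_k}-1$ lie in $[0,C\rho^k]$. Hence $|p-g|\leq B_k|m_{k+1}-g|+(B_k-1)|g|\leq C\delta$, and in the same way $\big|r-|g|\big|\leq C\delta$. The identity
\[
  \frac{p}{r+\epsilon}-\frac{g}{|g|+\epsilon}=\frac{1}{r+\epsilon}\Big(p-g+\frac{g}{|g|+\epsilon}\big(|g|-r\big)\Big),
\]
applied in every coordinate, yields
\[
  \|\bu_{\lfloor t/\eta\rfloor}-F(\bx(t))\|\leq C\big(E(t)+\eta+\rho^{\lfloor t/\eta\rfloor}\big).
\]
Subtract \eqref{eqn: integral} from the formula for $\bY^\eta$ in \eqref{eqn: paths}, and use $\int_0^\infty\rho^{\lfloor s/\eta\rfloor}ds=\eta/(1-\rho)$. This gives
\[
  E(t)\leq C\eta+C\int_0^tE(s)\,ds\qquad(0\leq t\leq T).
\]
The function $E$ is continuous, so Gronwall's inequality gives $E(T)\leq C\eta e^{CT}$. Finally, $\|\bX^\eta(t)-\bx(t)\|\leq E(T)+\sqrt d\,\eta$ on $[0,T]$. \qed

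\section{Proof of Proposition~\ref{prop: sign}}\label{app: sign}

We first recall a standard bound on the update \citep[Lemma 3.1]{dj}. For both algorithms the term $\beta^{k+1}\bfm_0$ in \eqref{eqn: sums} vanishes and $\beta^2<\alpha$. By the Cauchy--Schwarz inequality, in each coordinate,
\[
  B_k|\bfm_{k+1}|\leq\sum_{j=0}^k\beta^j|\bg_{k-j}|
  \leq\Big(\sum_{j=0}^k\frac{\beta^{2j}}{\alpha^j}\Big)^{1/2}\Big(\sum_{j=0}^k\alpha^j\bg_{k-j}^2\Big)^{1/2}
  \leq\frac{\sqrt{A_k\bv_{k+1}}}{\sqrt{(1-\beta^2/\alpha)(1-\alpha)}}.
\]
Thus $\|\bu_k\|\leq C$ with $C$ independent of $k$, $\eta$ and $\epsilon$. The iterates with $k\eta\leq T$ therefore lie in a fixed closed ball, on which $\nabla f$ is bounded. Exactly as in the proof of Proposition~\ref{thm: main}, there is a subsequence along which $\bY^\eta$ and $\bX^\eta$ converge uniformly to a Lipschitz path $\by$, and \eqref{eqn: moments} holds for every $s\in(0,T]$.

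Suppose that $t\in(0,T)$ and that $\partial_if(\by(t))$ has sign $\sigma\in\{-1,1\}$. By continuity, $\partial_if(\by(s))$ has sign $\sigma$ for all $s$ in an interval around $t$. On this interval, \eqref{eqn: moments} and $\epsilon\to0$ show that the $i$-th coordinate of $\bu_{\lfloor s/\eta\rfloor}$ tends to $\sigma$. By dominated convergence in \eqref{eqn: paths}, $y_i$ is affine there with slope $-\sigma$. This proves \eqref{eqn: sign}.

The remaining computation is the one that \citet{mwe} use for the signGD flow. The function $h(t)=f(\by(t))-f^*$ is nonnegative and Lipschitz. Coordinates with $\partial_if(\by(t))=0$ contribute nothing to the chain rule, so \eqref{eqn: sign} gives, for almost every $t$,
\[
  \dot h=-\|\nabla f(\by)\|_1\leq-\|\nabla f(\by)\|\leq-\sqrt{\mu h}.
\]
Hence $h$ is nonincreasing, and $\sqrt h$ decreases at rate at least $\sqrt\mu/2$ as long as $h>0$. It follows that $\sqrt{h(t)}\leq\max(\sqrt{h(0)}-\sqrt\mu\,t/2,\,0)$. Applying this to a sequence $(\eta,\epsilon)\to(0,0)$ that realizes the upper limit proves the last claim. \qed

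\end{document}
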